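# Differentiability of Optimal Value Functions along Generic Curves and Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot proved that an optimal value function on an Asplund space is generically strictly differentiable when the derivatives of the objective with respect to the parameter are bounded and equicontinuous at approximate solutions. We strengthen this conclusion under the same assumptions, and more generally for every locally Lipschitzian approximately concave function on an open subset of an Asplund space. Along a generic $C^1$ surface of dimension $n$, strict differentiability fails only on a countably $(n-1)$-rectifiable set of parameters, hence only on a countable set for a curve. Such a surface contains no point at which the function is Gâteaux but not strictly differentiable. For two classical families of problems, it follows that solutions exist at every point of a generic surface.

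*AMS subject classification:* 46G05, 49J50, 49J52, 90C31, 90C48.
*Keywords:* approximate concavity, Asplund space, generic, performance function, rectifiability, strict differentiability.

## 1 Introduction

Let $W_0$ be a nonempty open subset of a real Banach space $W$, let $X$ be a set, and let $f\colon W_0\times X\to\mathbb R$. The dependence on $w$ of the problem of minimizing $f(w,\cdot)$ is recorded by the performance function

$$p(w):=\inf_{x\in X}f(w,x),\qquad w\in W_0 .$$

Marginal functions, defined by suprema, reduce to this case by a change of sign. Even when the functions $f_x:=f(\cdot,x)$ are smooth, two things can spoil the differentiability of $p$. Several solutions may compete, as they already do in finite dimensions. Minimizing sequences may also lack compactness. Following Ekeland and Lebourg [7], Penot [16, Theorem 5.5] showed that $p$ is nevertheless strictly differentiable on a generic subset of $W_0$, provided $W$ is an Asplund space and $f$ satisfies the boundedness and equicontinuity assumption (P) recalled in Section 2.

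More is known today about the exceptional set, because (P) makes $-p$ approximately convex in the sense of [14]. Preiss and Zajíček [17] proved that a continuous convex function on a space with separable dual is Fréchet differentiable off a $\sigma$-porous set. Results of this type were extended to approximately convex functions by Zajíček [22]. Cúth, Rmoutil and Zelený [4] then obtained a cone small exceptional set in every Asplund space.

In the direction of measure, Lindenstrauss and Preiss [12] proved that the exceptional set is $\Gamma$-null when $W^*$ is separable. This means that it has measure zero on a generic $C^1$ surface parametrized by $[0,1]^{\mathbb N}$. Their criterion covers approximately convex functions, and a shorter proof for convex functions is given in [19]. Connectedness questions for the exceptional sets of metric projections and monotone operators are treated in [9], [20]; see also the survey [10].

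Our aim is to replace "measure zero" by "codimension one", and to show that the loss of compactness can be avoided altogether. Let $W$ be an Asplund space and let $p$ be locally Lipschitzian and approximately concave, as it is under (P). Theorem 5.1 asserts that, for each $n\ge1$, a generic $C^1$ map $\gamma\colon[0,1]^n\to W_0$ has the following properties.

- For *every* $t$, the set $\partial p(\gamma(t))$ has dimension at most $n$, and Gâteaux differentiability of $p$ at $\gamma(t)$ implies strict Fréchet differentiability.
- The function $p$ is strictly differentiable at $\gamma(t)$ for all $t$ outside a countably $(n-1)$-rectifiable set. More precisely, the set where $\dim\partial p(\gamma(t))\ge k$ is countably $(n-k)$-rectifiable.
- If $n=1$ and $0<t<1$, then $p$ is strictly differentiable at $\gamma(t)$ exactly when the function $p\circ\gamma$ of one variable is differentiable at $t$.

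Thus the description of singular sets known in finite dimensions [1], and for Gâteaux differentiability in separable spaces [21], holds for strict Fréchet differentiability along generic surfaces. To our knowledge this is new even for convex functions on $\ell_2$. It implies Penot's theorem and, for $W_0=W$, the $\Gamma$-nullness of the exceptional set. It complements the porosity results, which we do not reprove. Neither earlier kind of smallness gives the first property: a closed hyperplane is cone small and $\Gamma$-null, yet it meets an open set of curves.

Two ideas in the proof are borrowed. As in [17], we sort points according to a small ball of $W^*$ which meets their subdifferential. As in [12] and [19], we modify surfaces by adding small bumps. The new step is a perturbation which moves the whole surface off a given piece of the singular set. It is combined with a descending induction on the dimension of the subdifferential.

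Section 2 collects the properties of $p$ that we need. Section 3 deals with transversality and Section 4 with compactness. The main theorem is proved in Section 5, where we also show that, for $n=3$, one cannot prescribe a modulus of continuity for $\gamma'$. Section 6 contains an application to the existence of solutions.

The open ball with center $u$ and radius $\rho$ is denoted by $B(u,\rho)$. Differentiability means Fréchet differentiability unless otherwise stated. The function $p$ is *strictly differentiable* at $u$ if $p(w)-p(v)-\langle u^*,w-v\rangle=o(\|w-v\|)$ as $v,w\to u$, for some $u^*\in W^*$. A set is *generic* if it contains a dense $G_\delta$ set. We use the fact that $W$ is an Asplund space if and only if its closed separable subspaces have separable duals [6, Chapter I].

The maximum norm of $\mathbb R^d$ is $|\cdot|$, and $\mathcal H^m$ is Hausdorff measure. A subset of $\mathbb R^n$ is *countably $m$-rectifiable* if, up to an $\mathcal H^m$-null set, it is covered by countably many Lipschitzian images of $\mathbb R^m$. For $m=0$ this means that it is countable.

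## 2 Preliminaries

For $u\in W_0$ and $\alpha>0$ let $S(u,\alpha):=\{x\in X: f_x(u)\le p(u)+\alpha\}$. We say that $f$ satisfies **(P)** if $p$ is finite on $W_0$, each $f_x$ is lower semicontinuous, and the following conditions hold at each $u\in W_0$:

(f) there are $\theta,c,\rho>0$ such that, whenever $v\in B(u,\rho)$ and $f_x(v)\le p(u)+\theta$, the function $f_x$ is differentiable at $v$ and $\|Df_x(v)\|\le c$;

(e$'_s$) for each $\varepsilon>0$ there are $\alpha,\eta>0$ such that, for $x\in S(u,\alpha)$ and $v\in B(u,\eta)$, the derivative $Df_x(v)$ exists and $\|Df_x(v)-Df_x(u)\|\le\varepsilon$.

These are the assumptions on $f$ in [16, Theorem 5.5].

**Definition 2.1** ([14]) A function $p\colon W_0\to\mathbb R$ is *approximately concave* if for each $u\in W_0$ and $\sigma>0$ there is $\rho>0$ such that, for $v,w\in B(u,\rho)$ and $\lambda\in[0,1]$,

$$p(\lambda v+(1-\lambda)w)\ge\lambda p(v)+(1-\lambda)p(w)-\sigma\lambda(1-\lambda)\|v-w\|.\tag{2.1}$$

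**Example 2.1** The sum of a continuous concave function and a function of class $C^1$ is locally Lipschitzian and approximately concave.

The Lipschitz estimate in the next statement goes back to [7]; see also [16, Corollary 3.1].

**Proposition 2.2** *If $f$ satisfies* (P), *then $p$ is locally Lipschitzian and approximately concave.*

**Proof** Fix $u$ and take $\theta,c,\rho$ as in (f), with $B(u,\rho)\subset W_0$ and $8c\rho\le\theta$. We claim that, for $v,w\in B(u,\rho)$,

$$f_x(v)\le p(u)+\theta/2\quad\Longrightarrow\quad f_x(w)\le f_x(v)+c\|w-v\|.$$

Let $v\ne w$ and $c<c'<2c$. The set of $\lambda\in[0,1]$ such that $f_x(v+\lambda(w-v))\le f_x(v)+c'\lambda\|w-v\|$ is closed and contains $0$. At the point corresponding to its largest element, $f_x$ is at most $p(u)+\theta$, so it has a derivative of norm at most $c$. That element must therefore be $1$. Letting $c'\to c$ proves the claim.

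Taking $v=u$, we get $p\le p(u)+\theta/8$ on $B(u,\rho)$. Hence the claim applies to all $v\in B(u,\rho)$ and $x\in S(v,\beta)$ with $\beta\le\theta/4$. It shows that $p$ is Lipschitzian with rate $c$ on $B(u,\rho)$, and that $S(v,\beta)\subset S(u,\beta+2c\|v-u\|)$.

Given $\sigma>0$, take $\alpha,\eta$ as in (e$'_s$) for $\varepsilon=\sigma/2$, with $\eta\le\rho$ and $2c\eta<\alpha$. Let $v,w\in B(u,\eta)$, $z:=\lambda v+(1-\lambda)w$ and $x\in S(z,\beta)$. For small $\beta$ we have $x\in S(u,\alpha)$, so $f_x-Df_x(u)$ is Lipschitzian with rate $\sigma/2$ on $B(u,\eta)$. Thus

$$\lambda p(v)+(1-\lambda)p(w)\le\lambda f_x(v)+(1-\lambda)f_x(w)\le p(z)+\beta+\sigma\lambda(1-\lambda)\|v-w\|.$$

Letting $\beta\to0$ gives (2.1). ■

*From now on, $p\colon W_0\to\mathbb R$ is any locally Lipschitzian approximately concave function.* Let $\partial p$ be its Clarke subdifferential, taken to be empty outside $W_0$. On $W_0$ it is locally bounded, its values are nonempty, convex and weak\* compact, and its graph is closed for the product of the norm and weak\* topologies [3, Section 2.1]. The dimension of $\partial p(u)$ is that of its affine hull. The next lemma is known (see [14], [22]).

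**Lemma 2.3** *For each $u\in W_0$ and $\sigma>0$ there is $\rho>0$ such that, for $v,w\in B(u,\rho)$, $v^*\in\partial p(v)$ and $w^*\in\partial p(w)$,*

$$p(w)\le p(v)+\langle v^*,w-v\rangle+\sigma\|w-v\|,\tag{2.2}$$

$$\langle w^*-v^*,w-v\rangle\le\sigma\|w-v\|.\tag{2.3}$$

**Proof** Take $\rho$ as in Definition 2.1 for $\sigma/2$, and put $h:=w-v$. For $v'$ near $v$ and $\lambda\in(0,1]$,

$$\lambda^{-1}\big(p(v'+\lambda h)-p(v')\big)\ge p(v'+h)-p(v')-(\sigma/2)\|h\|.$$

The lower limit of the left side as $v'\to v$, $\lambda\to0_+$ is at most $\langle v^*,h\rangle$. This gives (2.2) with $\sigma/2$ in place of $\sigma$. Exchanging $v$ and $w$ and adding gives (2.3). ■

In particular, every element of $\partial p(v)$ is a Fréchet supergradient of $p$ at $v$.

For $A\subset W^*$ set $\chi(A):=\inf_F\sup_{v^*\in A}d(v^*,F)$, where $F$ runs over the finite dimensional subspaces of $W^*$ and $\chi(\varnothing):=0$. Then $\chi(A\cup A')=\max(\chi(A),\chi(A'))$, and a bounded set $A$ is relatively norm compact if and only if $\chi(A)=0$. For $\varepsilon>0$ define

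$$E_\varepsilon=E_\varepsilon(p):=\{u\in W_0:\ \chi(\partial p(B(u,\rho)))\ge\varepsilon\ \ \forall\rho>0\},\qquad E:=\bigcup_{m\ge1}E_{1/m}.$$

Each $E_\varepsilon$ is closed in $W_0$.

**Lemma 2.4** *Let $u\in W_0\setminus E$.*

(i) *If $u_j\to u$ and $u_j^*\in\partial p(u_j)$, then a subsequence of $(u_j^*)$ converges in norm to an element of $\partial p(u)$.*

(ii) *As $h\to0$,*

$$p(u+h)=p(u)+\min_{u^*\in\partial p(u)}\langle u^*,h\rangle+o(\|h\|).\tag{2.4}$$

(iii) *The following are equivalent: $p$ is Gâteaux differentiable at $u$; $\partial p(u)$ is a singleton; $p$ is strictly differentiable at $u$.*

**Proof** The set of the $u_j^*$ is bounded, and $\chi$ vanishes on it because finitely many terms do not affect $\chi$. Together with the closedness of the graph, this gives (i).

By (i), $d(v^*,\partial p(u))\to0$ as $v\to u$ with $v^*\in\partial p(v)$. Applying (2.2) to the pairs $(v,w)=(u,u+h)$ and $(v,w)=(u+h,u)$ now gives (ii).

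By (ii), Gâteaux differentiability forces $\partial p(u)$ to be a singleton. If $\partial p(u)=\{u^*\}$, then (i) and (2.2) give $p(w)-p(v)-\langle u^*,w-v\rangle\le o(\|w-v\|)$ as $v,w\to u$. Strict differentiability follows by symmetry, and it implies Gâteaux differentiability. ■

## 3 Transversality Properties

In this section $W$ is an arbitrary Banach space. Fix $n\ge1$ and put $K:=[0,1]^n$. Let $\mathcal S_n$ be the set of $C^1$ maps $\gamma\colon K\to W_0$, with the topology given by the norm $\|\gamma\|_{C^1}:=\max\|\gamma\|+\max\|\gamma'\|$. It is an open subset of a Banach space, hence a Baire space.

If $A\subset\mathbb R^d$ is a product of nondegenerate compact intervals and $g\colon A\to W_0$ is of class $C^1$, we set

$$\Delta_g(a):=\{v^*\circ g'(a):\ v^*\in\partial p(g(a))\}\subset\mathbb R^d .$$

The following lemma uses a standard argument (see [21], [1]).

**Lemma 3.1** *Let $J\subset\{1,\dots,d\}$ be nonempty, with complement $J'$. The set of $a\in A$ for which the projection of $\Delta_g(a)$ on $\mathbb R^J$ has nonempty interior is covered by countably many sets $\{a: a_J=\Phi(a_{J'})\}$, where $\Phi\colon\mathbb R^{J'}\to\mathbb R^J$ is Lipschitzian.*

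**Proof** It suffices to cover the set $A'$ of points where the projection contains a given cube $\xi_0+[-r,r]^J$, with $\xi_0$ and $r>0$ rational. By (2.3), the compactness of $g(A)$ and the uniform continuity of $g'$, there is $\rho>0$ such that

$$(\xi-\xi')\cdot(a-a')\le r|a-a'|\quad\text{if } |a-a'|<\rho,\ \xi\in\Delta_g(a),\ \xi'\in\Delta_g(a').$$

Split $A'$ into finitely many pieces of diameter less than $\rho$. For $a,a'$ in one piece, choose $\xi,\xi'$ with $\xi_j-\xi_j'=2r\operatorname{sgn}(a_j-a_j')$ for $j\in J$. Since $\Delta_g$ is bounded, there is a constant $M$ such that

$$2r|a_J-a'_J|-M|a_{J'}-a'_{J'}|\le r|a_J-a_J'|+r|a_{J'}-a'_{J'}|.$$

Thus each piece is the graph of a Lipschitzian map, which can be extended to $\mathbb R^{J'}$. If $J'$ is empty, each piece has at most one point. ■

A convex subset of $\mathbb R^n$ of dimension at least $k$ has a projection with nonempty interior on some $k$ coordinates. This gives the following consequence.

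**Corollary 3.2** *For every $\gamma\in\mathcal S_n$ and $1\le k\le n$, the set $\{t\in K:\dim\Delta_\gamma(t)\ge k\}$ is countably $(n-k)$-rectifiable.*

We next compare $\Delta_\gamma(t)$ with $\partial p(\gamma(t))$. For $h=(h_1,\dots,h_k)\in W^k$, let $T_h(\gamma)$ be the set of $t\in K$ for which there are $v_0^*,\dots,v_k^*\in\partial p(\gamma(t))$ such that

$$\big|\det\big(\langle v_i^*-v_0^*,h_j\rangle\big)_{1\le i,j\le k}\big|\ge1,\tag{3.1}$$

$$\text{the forms }(v_i^*-v_0^*)\circ\gamma'(t),\ 1\le i\le k,\text{ are linearly dependent.}\tag{3.2}$$

Condition (3.2) is automatic for $k=n+1$. Taking weak\* convergent subnets shows that $\{(\gamma,t):t\in T_h(\gamma)\}$ is closed in $\mathcal S_n\times K$.

For $1\le k\le n+1$, call a subset of $K$ *$k$-negligible* if it is $\mathcal H^{n-k}$-null when $k<n$, and empty when $k\ge n$.

**Proposition 3.3** *Let $1\le k\le n+1$ and $h\in W^k$. For a generic $\gamma\in\mathcal S_n$, the set $T_h(\gamma)$ is $k$-negligible.*

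**Proof** For each open set $U\subset\mathbb R^n$, the set $\{\gamma:T_h(\gamma)\subset U\}$ is open. Hence the maps with the required property form an open set if $k\ge n$. If $k<n$ they form a $G_\delta$ set: for each $m$, one asks that $T_h(\gamma)$ be covered by open sets $U_i$ with $\sum_i(\operatorname{diam}U_i)^{n-k}<1/m$. It remains to prove density.

Fix $\gamma$. Take $Y:=[-\delta,\delta]^k$ so small that $g(t,y):=\gamma(t)+\sum_jy_jh_j$ maps $K\times Y$ into $W_0$, and write $\gamma_y:=g(\cdot,y)$. The set

$$\Sigma:=\{(t,y)\in K\times Y:t\in T_h(\gamma_y)\}$$

is compact. By (3.1) and Lemma 3.1, it is covered by countably many graphs $y=\Phi(t)$ of Lipschitzian maps. After truncation, we may assume that they take values in $Y$.

Put $K_\Phi:=\{t\in K:(t,\Phi(t))\in\Sigma\}$. Then $T_h(\gamma_y)\subset\bigcup_\Phi\big(K_\Phi\cap\Phi^{-1}(y)\big)$. It suffices to show that each $K_\Phi\cap\Phi^{-1}(y)$ is $k$-negligible for almost every $y$. If $k=n+1$, this holds because $\Phi(K)$ is Lebesgue null.

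Let $k\le n$ and set $\zeta(t):=g(t,\Phi(t))$. By Rademacher's theorem, almost every $t\in K_\Phi$ is an interior point of $K$ at which $\Phi$ and $p\circ\zeta$ are differentiable. At such a point, (2.2) gives $v^*\circ\zeta'(t)=(p\circ\zeta)'(t)$ for every $v^*\in\partial p(\zeta(t))$. For the functionals witnessing $t\in T_h(\gamma_{\Phi(t)})$ we obtain

$$(v_i^*-v_0^*)\circ\gamma'(t)=-\sum_{j=1}^k\langle v_i^*-v_0^*,h_j\rangle\,\Phi_j'(t),\qquad 1\le i\le k.$$

By (3.1) and (3.2), $\Phi'(t)$ has rank less than $k$. The coarea formula [8, 3.2.11], in which $J_k\Phi$ is the $k$-dimensional Jacobian, now yields

$$\int_{\mathbb R^k}\mathcal H^{n-k}\big(K_\Phi\cap\Phi^{-1}(y)\big)\,dy=\int_{K_\Phi}J_k\Phi(t)\,dt=0 .\qquad■$$

## 4 Compactness Properties

We now show that a generic surface misses $E$ when $W$ is an Asplund space.

Let $R_\varepsilon$ be the set of $(u,u^*)\in W_0\times W^*$ such that $\chi(\partial p(B(u,\rho))\cap N)\ge\varepsilon$ for every $\rho>0$ and every weak\* neighborhood $N$ of $u^*$. This set is closed for the product of the norm and weak\* topologies, and it is contained in the graph of $\partial p$.

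Its projection on $W_0$ is $E_\varepsilon$. One inclusion is clear. For the other, suppose that no pair $(u,u^*)$ belongs to $R_\varepsilon$, and take a closed ball of $W^*$ containing the values of $\partial p$ near $u$. It is covered by finitely many weak\* open sets $N$ satisfying $\chi(\partial p(B(u,\rho))\cap N)<\varepsilon$ for a common small $\rho$. Hence $u\notin E_\varepsilon$.

The following perturbation lemma is the central step.

**Lemma 4.1** *Let $\varepsilon>0$ and $\theta\in(0,1)$. Let $C\subset W^*$ be weak\* closed, let $Z$ be a closed subset of $W_0$, and let $\gamma\in\mathcal S_n$. Suppose that*

(a) $\operatorname{diam}C\le2^{-n-3}\theta\varepsilon$;

(b) *for each $u\in Z$ there are $a^*,b^*\in\partial p(u)$ with $(u,b^*)\in R_\varepsilon$ and $(1-\theta)a^*+\theta b^*\in C$;*

(c) *$\partial p(u)\cap C$ is a singleton for each $u\in Z\cap\gamma(K)$.*

*Then $\gamma$ is a limit in $\mathcal S_n$ of maps whose ranges miss $Z$.*

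**Proof** Fix a $C^1$ function $\varphi\colon\mathbb R^n\to[0,1]$ which equals $1$ on $[-\frac12,\frac12]^n$ and vanishes outside $(-1,1)^n$. Let $\tau\in(0,2^{-n})$. We construct $\psi$ such that $\gamma+\psi$ misses $Z$ and $\|\psi\|_{C^1}\le2^n\tau(1+\max\|\varphi'\|)$. Put $\Lambda:=\max\|\gamma'\|$ and choose $\kappa>0$ with

$$(\Lambda+7)\kappa<\theta\varepsilon\tau/4.\tag{4.1}$$

*Step 1: a uniform scale.* Let $\nu(v^*):=\max_{t\in K}\|v^*\circ\gamma'(t)\|$. Then

$$|\langle v^*,\gamma(t)-\gamma(t')\rangle|\le\nu(v^*)|t-t'|.$$

Since $\{\gamma'(t)\xi:t\in K,\ |\xi|\le1\}$ is compact, the seminorm $\nu$ is weak\* continuous on bounded sets.

There are $\rho,L>0$ with the following properties. Each ball $B=B(\gamma(t),\rho)$, $t\in K$, lies in $W_0$, and $\partial p$ is bounded by $L$ on it. If moreover $B$ meets $Z$, then for $v,w\in B$, $v^*\in\partial p(v)$ and $w^*\in\partial p(w)$,

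$$\langle w^*-v^*,w-v\rangle\le\kappa\|w-v\|,\tag{4.2}$$

$$\nu(w^*-v^*)\le\kappa\quad\text{if }v^*,w^*\in C.\tag{4.3}$$

To see this, let $u\in\gamma(K)$. If $u\notin Z$, some neighborhood of $u$ misses $Z$. If $u\in Z$, then by (c) and weak\* compactness the elements of $\partial p(v)\cap C$ converge weak\* to the unique element of $\partial p(u)\cap C$ as $v\to u$. So (4.3) holds on a neighborhood of $u$, and (4.2) holds on a neighborhood by (2.3). The compactness of $\gamma(K)$ provides $\rho$ and $L$.

*Step 2: choice of directions.* Take an integer $m\ge1$ such that $s:=1/m$ satisfies $(\Lambda+2)s<\rho$. Enumerate the points of $K\cap s\mathbb Z^n$ as $t_1,t_2,\dots$, and put

$$Q_i:=\{t\in K:|t-t_i|\le s/2\},\qquad\varphi_i(t):=\varphi((t-t_i)/s).$$

The sets $Q_i$ cover $K$, and $\varphi_i=1$ on $Q_i$. At any point, at most $2^n$ of the $\varphi_i$ have a nonzero value or derivative.

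Let $I$ be the set of indices $i$ for which there are $t_i'\in Q_i$ and $u_i\in Z$ such that $d_i:=\gamma(t_i')-u_i$ has norm at most $2^n\tau s$. For $i\in I$, fix such points and take $a_i^*,b_i^*$ as in (b) at $u_i$. Put

$$u_i^*:=(1-\theta)a_i^*+\theta b_i^*\in\partial p(u_i)\cap C.$$

Going through $I$ in increasing order, we choose $z_i\in W_0$, $z_i^*\in\partial p(z_i)$ and unit vectors $e_i\in W$. Writing $y_i^*:=\theta(b_i^*-z_i^*)$, we require that, for all $j\in I$ with $j<i$,

$$\|z_i-u_i\|\le\frac{\kappa s}{2L+\kappa},\qquad\nu(y_i^*)\le\kappa,\qquad|\langle y_i^*,d_i\rangle|\le\kappa s,\qquad|\langle y_i^*,e_j\rangle|\le\kappa,\tag{4.4}$$

$$\langle y_i^*,e_i\rangle>\theta\varepsilon/2,\qquad\langle y_j^*,e_i\rangle=0.\tag{4.5}$$

This is possible. The first condition in (4.4) puts $z_i$ in $B(\gamma(t_i),\rho)$, so $\|z_i^*\|\le L$. The other three then hold as soon as $z_i^*$ lies in a suitable weak\* neighborhood of $b_i^*$. Since $(u_i,b_i^*)\in R_\varepsilon$, we can also require that $z_i^*$ be at distance greater than $\varepsilon/2$ from the span of $b_i^*$ and the earlier $y_j^*$. Then $y_i^*$ is at distance greater than $\theta\varepsilon/2$ from the span of the earlier $y_j^*$. This distance is the norm of the restriction of $y_i^*$ to their common kernel, and $e_i$ can be chosen in that kernel.

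*Step 3: the perturbed surface.* Let

$$\psi:=\tau s\sum_{i\in I}\varphi_ie_i .$$

Then $\|\psi(t)\|\le2^n\tau s\le s$ and $\|\psi'(t)\|\le2^n\tau\max\|\varphi'\|$. Hence $\gamma+\psi\in\mathcal S_n$, and $\psi$ satisfies the announced bound.

Suppose that $w:=\gamma(t)+\psi(t)\in Z$ for some $t$. Choose $i$ with $t\in Q_i$; then $i\in I$. By (b) there is $w^*\in\partial p(w)\cap C$. The points $w,u_i,z_i$ lie in $B(\gamma(t_i),\rho)$, and

$$w-u_i=d_i+\big(\gamma(t)-\gamma(t_i')\big)+\psi(t),\qquad\|w-u_i\|\le(\Lambda+2)s.\tag{4.6}$$

From (4.2) and (4.4) we get

$$\langle w^*-a_i^*,w-u_i\rangle\le(\Lambda+2)\kappa s,$$

$$\langle w^*-z_i^*,w-u_i\rangle\le\kappa\|w-z_i\|+2L\|z_i-u_i\|\le(\Lambda+3)\kappa s.$$

Since $(1-\theta)a_i^*+\theta z_i^*=u_i^*-y_i^*$, a convex combination of these inequalities gives

$$\langle w^*-u_i^*,w-u_i\rangle+\langle y_i^*,w-u_i\rangle\le(\Lambda+3)\kappa s.\tag{4.7}$$

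We bound both terms from below by means of (4.6). As $w^*,u_i^*\in C$ and $|t-t_i'|\le s$, (4.3) and (a) give

$$\langle w^*-u_i^*,w-u_i\rangle\ge-\kappa s-2^{n+1}\tau s\operatorname{diam}C\ge-\kappa s-\theta\varepsilon\tau s/4.$$

By (4.4) and (4.5), $|\langle y_i^*,e_j\rangle|\le\kappa$ for every $j\in I\setminus\{i\}$. As $\varphi_i(t)=1$,

$$\langle y_i^*,w-u_i\rangle\ge-2\kappa s+\tau s\,(\theta\varepsilon/2-2^n\kappa)\ge\theta\varepsilon\tau s/2-3\kappa s.$$

Substituting in (4.7), we obtain $\theta\varepsilon\tau/4\le(\Lambda+7)\kappa$, contrary to (4.1). ■

To secure condition (c), we cut $\partial p(u)$ with an affine subspace whose codimension is the dimension of $\partial p(u)$.

**Theorem 4.2** *Suppose $W$ is an Asplund space and $p$ is locally Lipschitzian and approximately concave on $W_0$. For each $\varepsilon>0$, the set of $\gamma\in\mathcal S_n$ with $\gamma(K)\cap E_\varepsilon=\varnothing$ is open and dense in $\mathcal S_n$.*

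**Proof** The set is open because $E_\varepsilon$ is closed in $W_0$.

*Suppose first that $W^*$ is separable.* Let $\mathcal D\subset W$ and $\mathcal D^*\subset W^*$ be countable and dense. We prove the following assertion for $k=n+1,n,\dots,0$:

(A$_k$) a generic $\gamma\in\mathcal S_n$ misses $\{u\in E_\varepsilon:\dim\partial p(u)\ge k\}$.

Assertion (A$_0$) gives the required density.

If $\dim\partial p(\gamma(t))\ge n+1$, then $t\in T_h(\gamma)$ for some $h\in\mathcal D^{n+1}$. Thus (A$_{n+1}$) follows from Proposition 3.3.

Assume (A$_{k+1}$), where $0\le k\le n$. Choose $h\in\mathcal D^k$, $\xi\in\mathbb Q^k$, $c^*\in\mathcal D^*$, and rational numbers $r>0$ and $\theta\in(0,1)$. Put $\pi(v^*):=(\langle v^*,h_j\rangle)_{j\le k}$ and

$$C:=\{v^*\in W^*:\ \pi(v^*)=\xi,\ \|v^*-c^*\|\le2^{-n-4}\theta\varepsilon\}.$$

Let $Z$ be the set of $u\in W_0$ which have the property in Lemma 4.1(b) and satisfy $\pi(\partial p(u))\supset\xi+[-r,r]^k$. For $k=0$ the conditions involving $\pi$ are void. We have $Z\subset E_\varepsilon$, and taking weak\* convergent subnets shows that $Z$ is closed in $W_0$.

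These countably many sets $Z$ cover $\{u\in E_\varepsilon:\dim\partial p(u)=k\}$. Indeed, for such a point $u$, choose $h$ so that $\pi$ is injective on the affine hull of $\partial p(u)$. Then choose $\xi$ and $r$ with $\xi+[-r,r]^k\subset\pi(\partial p(u))$. The element $u^*\in\partial p(u)$ with $\pi(u^*)=\xi$ lies in the relative interior of $\partial p(u)$. Take $b^*$ with $(u,b^*)\in R_\varepsilon$. For small rational $\theta$, the functional $a^*:=(u^*-\theta b^*)/(1-\theta)$ belongs to $\partial p(u)$. Finally, choose $c^*$ so close to $u^*$ that $u^*\in C$.

Fix one of the sets $Z$, and let $\gamma$ belong to the generic set of (A$_{k+1}$). If $u\in Z\cap\gamma(K)$, then $\dim\partial p(u)\le k$, while $\pi(\partial p(u))$ has nonempty interior in $\mathbb R^k$. Hence $\pi$ is injective on $\partial p(u)$, and $\partial p(u)\cap C$ is a singleton. By Lemma 4.1, $\gamma$ is a limit of maps missing $Z$. The maps missing $Z$ therefore form a dense open set. Intersecting these sets with the generic set of (A$_{k+1}$) proves (A$_k$).

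*Now let $W$ be any Asplund space*, and let $\gamma\in\mathcal S_n$. For every open ball $B\subset W_0$ meeting $E_\varepsilon$ we have $\chi(\partial p(B))\ge\varepsilon$. So there are sequences $z_j\in B$ and $z_j^*\in\partial p(z_j)$, and unit vectors $e_{ij}$, with $\langle z_i^*-z_j^*,e_{ij}\rangle>\varepsilon/2$ for $i\ne j$. Let $\Omega(B)$ be the countable set of all the $z_j$ and $e_{ij}$.

By iterating countably many times, we find a countable $\mathbb Q$-linear subspace $V_0$ of $W$ with two properties. Its closure $V$ contains $\gamma(K)$, and it contains $\Omega(B)$ for each such ball $B$ with center in $V_0$ and rational radius. The space $V^*$ is separable, and $q:=p|_{V\cap W_0}$ is locally Lipschitzian and approximately concave.

Let $u\in V\cap E_\varepsilon$. Every neighborhood of $u$ contains a ball $B\ni u$ of the kind just described. The corresponding restrictions $z_j^*|_V$ are Fréchet supergradients of $q$, so $z_j^*|_V\in\partial q(z_j)$. Their mutual distances exceed $\varepsilon/2$, and they are bounded if the neighborhood is small. On such a sequence $\chi$ is at least $\varepsilon/4$. Thus $V\cap E_\varepsilon(p)\subset E_{\varepsilon/4}(q)$. By the first part, $\gamma$ is a $C^1$ limit of maps into $V\cap W_0$ which miss $E_{\varepsilon/4}(q)$, and these maps miss $E_\varepsilon(p)$. ■

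## 5 Genericity Results

We can now prove the main result.

**Theorem 5.1** *Let $W_0$ be a nonempty open subset of an Asplund space $W$. Let $p$ be the performance function of a perturbation satisfying* (P), *or more generally any locally Lipschitzian approximately concave function on $W_0$. For each $n\ge1$ there is a generic subset $\mathcal G_n$ of $\mathcal S_n$ such that every $\gamma\in\mathcal G_n$ has the following properties.*

(a) *For every $t\in K$, the point $u=\gamma(t)$ lies outside $E$ and $\dim\partial p(u)\le n$. In particular, the expansion* (2.4) *holds at $u$, and $p$ is strictly differentiable at $u$ whenever it is Gâteaux differentiable there.*

(b) *For $1\le k\le n$, the set $\{t\in K:\dim\partial p(\gamma(t))\ge k\}$ is countably $(n-k)$-rectifiable. In particular, $p$ is strictly differentiable at $\gamma(t)$ for all $t$ outside a countably $(n-1)$-rectifiable set, which is countable if $n=1$.*

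(c) *For $\mathcal H^{n-1}$-almost every $t\in(0,1)^n$, and for every $t\in(0,1)$ if $n=1$, the function $p$ is strictly differentiable at $\gamma(t)$ if and only if $p\circ\gamma$ is differentiable at $t$.*

**Proof** By Proposition 2.2, it suffices to treat the general case. By Theorem 4.2, the set $\mathcal G$ of maps which miss $E$ is generic.

Fix $1\le k\le n+1$ and $\delta>0$. Call a tuple $(v_0^*,\dots,v_k^*)$ *$\delta$-independent* if $\|\sum_{i=1}^k\lambda_i(v_i^*-v_0^*)\|\ge\delta|\lambda|$ for all $\lambda\in\mathbb R^k$. Let $T_{k,\delta}(\gamma)$ be the set of $t$ for which $\partial p(\gamma(t))$ contains a $\delta$-independent tuple satisfying (3.2). We claim that the set $\mathcal B_{k,\delta}$ of maps $\gamma$ for which $T_{k,\delta}(\gamma)$ is not $k$-negligible is meager.

Let $\gamma_0\in\mathcal G$. By Lemma 2.4(i), the set $M:=\partial p(\gamma_0(K))$ is norm compact, and so is the set of $\delta$-independent tuples in $M^{k+1}$. Each of these tuples satisfies (3.1) with strict inequality for some $h\in W^k$. Hence there is a finite set $H\subset W^k$ such that they all belong to the open set $O$ of tuples satisfying (3.1) strictly for some $h\in H$.

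There is an open set $U\supset\gamma_0(K)$ such that, for $v\in U$, every $\delta$-independent tuple in $\partial p(v)$ belongs to $O$. Otherwise Lemma 2.4(i) would give, in the limit, a $\delta$-independent tuple in $M^{k+1}\setminus O$. Therefore

$$T_{k,\delta}(\gamma)\subset\bigcup_{h\in H}T_h(\gamma)\qquad\text{whenever }\gamma(K)\subset U.$$

By Proposition 3.3, $\mathcal B_{k,\delta}$ is meager in an open neighborhood of $\gamma_0$. By the Banach category theorem [15, Chapter 16], a set which is meager in each member of a family of open sets is meager in their union. Here the union contains $\mathcal G$, so its complement is nowhere dense. The claim follows.

Let $\mathcal G_n:=\mathcal G\setminus\bigcup_{k,m}\mathcal B_{k,1/m}$, and let $\gamma\in\mathcal G_n$. The set

$$F_k:=\{t\in K:\ \dim\partial p(\gamma(t))\ge k>\dim\Delta_\gamma(t)\}$$

is contained in $\bigcup_mT_{k,1/m}(\gamma)$, so it is $k$-negligible.

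Since $F_{n+1}$ is empty, (a) follows from Lemma 2.4. The set in (b) is contained in $F_k\cup\{t:\dim\Delta_\gamma(t)\ge k\}$, so (b) follows from Corollary 3.2 and Lemma 2.4(iii).

Finally, suppose that $p\circ\gamma$ is differentiable at $t\in(0,1)^n\setminus F_1$. By (2.2), $\Delta_\gamma(t)=\{(p\circ\gamma)'(t)\}$. Hence $\partial p(\gamma(t))$ is a singleton, and $p$ is strictly differentiable at $\gamma(t)$. The converse is the chain rule, and (c) is proved. ■

**Remarks**

(1) The points where $p$ is not strictly differentiable form the union of the relatively closed sets

$$N_m:=\{u\in W_0:\operatorname{diam}\partial p(B(u,\rho))\ge1/m\ \ \forall\rho>0\}.$$

By (b) with $n=1$, these sets have empty interior. This gives [16, Theorem 5.5].

(2) Let $W_0=W$. In the space of surfaces $[0,1]^{\mathbb N}\to W$ of [12], those depending on finitely many coordinates are dense. For $\eta>0$, the condition that the preimage of $N_m$ have measure less than $\eta$ is open, and by (b) it is dense. Hence $\bigcup_mN_m$ is $\Gamma$-null.

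(3) By Theorem 4.2, each $E_\varepsilon$ is a $Z$-set in $W_0$: it is closed, and continuous maps from cubes into $W_0$ are uniform limits of maps which miss it. By Anderson's theorem [2], removing countably many $Z$-sets from an open subset of a separable infinite dimensional Banach space does not change its topological type. So if $W$ is also separable and infinite dimensional, and $p$ is everywhere Gâteaux differentiable, then the set $W_0\setminus E$ of points of strict differentiability is homeomorphic to $W_0$.

We turn to the sharpness of Theorem 5.1.

**Example 5.1** If $W$ is not an Asplund space, it has an equivalent norm which is nowhere differentiable [6, Chapter I]. The negative of this norm is the infimum of a bounded family of linear forms, and this family satisfies (P). So the assumption on $W$ is necessary.

**Example 5.2** Let $e_1^*,\dots,e_k^*\in W^*$ be linearly independent, with $k\le n$, and let $p:=-\sum_i|\langle e_i^*,\cdot\rangle|$. Then $\dim\partial p=k$ on the common kernel of the $e_i^*$. Suppose $\gamma_0$ meets this kernel transversally at an interior point of $K$. For every $\gamma$ near $\gamma_0$, the set in (b) then contains a submanifold of dimension $n-k$. So the dimensions in (b) cannot be lowered.

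The perturbation in Lemma 4.1 has a small derivative, but that derivative oscillates rapidly. The next result, in the spirit of the example in [13], shows that this cannot be avoided in general. In particular, translations of a surface do not suffice.

**Proposition 5.2** *Let $\omega\colon[0,1]\to\mathbb R_+$ be nondecreasing, with $\omega(r)\to0$ as $r\to0$. Let $W$ be the Hilbert space $\mathbb R^3\times\ell_2$, let $K=[0,1]^3$, and let $\gamma_0(t):=(t,0)$. There are a perturbation satisfying* (P) *on $W$ and a number $\eta>0$ with the following property. If*

$$\|\gamma-\gamma_0\|_{C^1}\le\eta,\qquad\|\gamma'(t)-\gamma'(t')\|\le\omega(|t-t'|)\quad\forall t,t'\in K,$$

*then $p$ is not Fréchet differentiable at $\gamma(t)$ for all $t$ in a set of Lebesgue measure at least $1/2$.*

**Proof** Put $\lambda(H):=12\sqrt H+3\omega(\sqrt H)$ for $H\in[0,1]$. Let $\varphi\in C^1(K)$ have a derivative with modulus $\omega$, and suppose that $H:=\max|\varphi|\in(0,1]$.

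The mean value theorem on segments of length $\sqrt H/2$ bounds each partial derivative of $\varphi$ by $4\sqrt H+\omega(\sqrt H)$. So $\varphi$ is Lipschitzian with rate $\lambda(H)$, and $|\varphi|\ge H/2$ on a cube in $K$ of side $H/(2\lambda(H))$. The Sobolev embedding $W^{1,2}((0,1)^3)\subset L^6$ gives an absolute constant $c_0>0$ such that

$$\|\varphi\|_{1,2}^2:=\int_K\Big(\varphi^2+\sum_{l=1}^3(\partial_l\varphi)^2\Big)\ge c_0\frac{H^3}{\lambda(H)}.\tag{5.1}$$

Let $\mu(r):=\sup\{H\in[0,1]:H^3\le r^3\lambda(H)\}$ for $r\ge0$. Then $\mu(r)\le r\lambda(\mu(r))^{1/3}\le r\lambda(1)^{1/3}$. Hence $\mu(r)/r$ is bounded and tends to $0$ with $r$. Choose a bounded, continuous, nondecreasing function $\vartheta$ on $\mathbb R_+$ with $\vartheta(0)=0$ and $\mu(r)\le r\vartheta(r)$. For $y\in\mathbb R^3$, with Euclidean norm $\|y\|$, put

$$\Theta(y):=\int_0^{2\|y\|}\vartheta(r)\,dr\ \ge\ \mu(\|y\|).$$

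The function $\Theta$ vanishes at $0$ and has a bounded, uniformly continuous derivative.

Let $(y_j)_{j\ge1}$ be dense in $\mathbb R^3$ and let $(e_j)$ be the canonical basis of $\ell_2$. Take $X:=\{0,1,2,\dots\}$ and

$$f_0:=0,\qquad f_j(y,z):=\Theta(y-y_j)-\langle z,e_j\rangle\quad(j\ge1).$$

We have $-\|z\|\le p(y,z)\le0$, and the derivatives $Df_j$ are uniformly bounded and equicontinuous. Thus (P) holds.

Suppose $p(u)=0$, where $u=(y,z)$. Along a subsequence with $y_j\to y$, the positive numbers $\tau_j:=2f_j(u)+1/j$ tend to $0$, and

$$p(y,z+\tau_je_j)\le f_j(u)-\tau_j\le-\tau_j/2.$$

Since $u$ maximizes $p$, a derivative at $u$ would vanish. Hence $p$ is not Fréchet differentiable at $u$.

Let $\eta\le1/2$, and write a map $\gamma$ as in the statement in the form $\gamma=(g,\sum_j\varphi_je_j)$. Then $\|g(t)-g(t')\|\ge|t-t'|/2$ and $\sum_j\|\varphi_j\|_{1,2}^2\le4\eta^2$. If $f_j(\gamma(t))<0$, then $H_j:=\max|\varphi_j|>\mu(\|g(t)-y_j\|)$. By the definition of $\mu$ and (5.1),

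$$\|g(t)-y_j\|^3<H_j^3/\lambda(H_j)\le\|\varphi_j\|_{1,2}^2/c_0=:r_j^3 .$$

So the set of such $t$ has diameter at most $4r_j$ and measure at most $64r_j^3$. Summing over $j$, the set $\{t:p(\gamma(t))<0\}$ has measure at most $256\eta^2/c_0$. This is at most $1/2$ for small $\eta$. ■

We do not know whether such an example exists for $n=1$ or $n=2$. Nor do we know whether the null set in Theorem 5.1(c) can be taken empty for $n\ge2$.

## 6 Application to the Existence of Solutions

Strict differentiability of $p$ is a tool for proving generic existence of solutions [7], [16]. For existence alone, compactness is enough, and Theorem 5.1 provides it at every point of a generic surface.

**Proposition 6.1** *Suppose $f$ satisfies* (P) *and $u\in W_0\setminus E$. For every minimizing sequence $(x_j)$ of $f(u,\cdot)$, a subsequence of $(Df_{x_j}(u))$ converges in norm to an element of $\partial p(u)$.*

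**Proof** Given $\varepsilon>0$, take $\alpha,\eta$ as in (e$'_s$). Decrease $\eta$ so that the remainder in (2.4) is at most $\varepsilon\|h\|$ in absolute value for $\|h\|<\eta$. For large $j$ we have $\beta_j:=f_{x_j}(u)-p(u)\le\alpha$. Then, for $\|h\|=\eta/2$,

$$\min_{u^*\in\partial p(u)}\langle u^*,h\rangle-\varepsilon\|h\|\le f_{x_j}(u+h)-p(u)\le\beta_j+\langle Df_{x_j}(u),h\rangle+\varepsilon\|h\|.$$

By separation of weak\* compact convex sets, $d(Df_{x_j}(u),\partial p(u))\le2\varepsilon+2\beta_j/\eta$. Hence this distance tends to $0$. Since $\partial p(u)$ is norm compact by Lemma 2.4(i), the conclusion follows. ■

**Theorem 6.2** *Consider either of the following problems, with $W_0=W$.*

(i) *$W$ is an Asplund space, $X$ is a nonempty bounded norm closed subset of $W^*$, $g\colon X\to\mathbb R$ is norm lower semicontinuous and bounded below, and $f(w,x):=g(x)-\langle x,w\rangle$.*

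(ii) *$W$ is uniformly convex and uniformly smooth, $g\colon W\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below, $X:=\operatorname{dom}g$, and $f(w,x):=g(x)+\frac12\|w-x\|^2$.*

*Let $n\ge1$. For a generic $\gamma\in\mathcal S_n$ and for every $t\in K$, each minimizing sequence of $f(\gamma(t),\cdot)$ has a subsequence converging in norm to a solution. For $t$ outside a countably $(n-1)$-rectifiable set, the solution is unique and every minimizing sequence converges to it.*

**Proof** In case (i), $Df_x(w)=-x$ and (P) is immediate.

In case (ii), $W$ is reflexive, hence Asplund, and $Df_x(w)=J(w-x)$, where $J$ is the duality map. This map preserves norms, is uniformly continuous on bounded sets, and is a homeomorphism of $W$ onto $W^*$. The inequality $f_x(v)\le p(u)+1$ implies $\|v-x\|^2\le2(p(u)+1-\inf g)$. Conditions (f) and (e$'_s$) follow, and (P) holds.

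Let $\gamma\in\mathcal G_n$ and $u=\gamma(t)$. In both cases $x$ is a continuous function of $Df_x(u)$, defined on all of $W^*$. By Proposition 6.1, every minimizing sequence has a norm convergent subsequence. Its limit $\bar x$ is a solution by lower semicontinuity, and $Df_{\bar x}(u)\in\partial p(u)$. When $\partial p(u)$ is a singleton, this determines $\bar x$. The last assertion now follows from Theorem 5.1(b). ■

Generic existence for problem (i) is contained in Stegall's variational principle [18]. When $g$ is the indicator function of a closed set, (ii) is the problem of best approximation, for which exceptional sets of first category and $\sigma$-porous exceptional sets were obtained in [11] and [5]. Those conclusions leave open the possibility that the points without a nearest point separate the space. Theorem 6.2 shows that, in a uniformly convex and uniformly smooth space, any finite dimensional $C^1$ surface can be moved off these points by an arbitrarily small $C^1$ perturbation.
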